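\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\!\perp}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Zero-Flow from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based models are now used to compare distributions as well as to sample from them. Several such methods rest on the \emph{zero-flow condition}: under independent coupling, the rectified flow velocity vanishes at $t=1/2$ exactly when the source and target agree. This paper gives a shorter proof. First, we read both directions off one identity, which says that a Fourier transform of the midpoint velocity is, up to a non-zero factor, the gradient of the ratio of the two characteristic functions. No symmetry argument or logarithm is used. Only one characteristic function must be free of zeros, whereas the original proof needs both. Second, the same identity describes all pairs of distributions with zero midpoint velocity. Third, this description shows that some assumption is necessary: for general densities the statement is false.
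\end{abstract}

\section{Introduction}

Flow matching \citep{lipman} and rectified flow \citep{liu} learn, by regression, a velocity field that carries one distribution to another. The field depends on both distributions, so it can also be used to decide whether they are equal.

Recent work does this at a single time. \citet{zfe} showed that the midpoint velocity vanishes if and only if the two distributions coincide, and used this fact to learn sufficient representations. \citet{mgm} turned it into a divergence for training one-step generators. \citet{zf2st} built a two-sample test from a version that uses all times, and \citet{flux} gave a discrete analogue.

In this paper, we simplify the proof of the original result, Theorem 3.1 of \citet{zfe}. Its hypotheses need a word of explanation. The printed statement mentions only independence, but the proof passes through their Lemma B.1, which assumes that neither characteristic function has a zero. The authors later restate the theorem with this assumption and finite first moments \citep[Section 2]{zf2st}. We prove that theorem under a weaker assumption, and we show that the version with no assumption is false. Our contributions are as follows.
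\begin{itemize}
\item We prove both directions of the zero-flow condition together, in every dimension, with one differentiation and the quotient rule. The complete proof is the single paragraph in Section~\ref{app.main}.
\item We characterize zero midpoint velocity for arbitrary integrable distributions, and give distinct densities whose midpoint velocity is zero everywhere.
\item We recover the light-tailed theorem of \citet{mgm} and the conditional theorem of \citet{zfe}, each with an assumption on only one of the two distributions.
\end{itemize}

\section{Background}

Throughout, $X$ and $X'$ are independent random vectors in $\R^d$ with finite first moments. Their laws $p_X$ and $p_{X'}$ need not have densities. Their characteristic functions are
\[
\varphi(\bw)=\E\,e^{i\bw^\top X},\qquad \psi(\bw)=\E\,e^{i\bw^\top X'}.
\]

\subsection{Rectified Flow}

Let $X_t=(1-t)X+tX'$. The population velocity field of rectified flow is
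\[
\bv_t(\bz)=\E[X'-X\mid X_t=\bz].
\]
The moment assumption makes this conditional expectation well defined, up to a null set of $X_t$. Accordingly, $\bv_{1/2}=\bzero$ means that $\bv_{1/2}(X_{1/2})=\bzero$ almost surely. Exchanging $X$ and $X'$ only changes the sign of $\bv_{1/2}$, so any assumption we place on $X$ may be placed on $X'$ instead.

\subsection{Characteristic Functions}

The main proof uses two textbook facts.
\begin{itemize}
\item[(F1)] The characteristic function of an integrable random vector is continuously differentiable, and may be differentiated under the expectation.
\item[(F2)] A finite signed Borel measure on $\R^d$ is determined by its Fourier transform. In particular, if $g(Z)$ is integrable, then $\E[g(Z)e^{i\bw^\top Z}]$ vanishes for all $\bw$ if and only if $g(Z)=0$ almost surely. For vector-valued $g$, this applies to each coordinate.
\end{itemize}

\subsection{Existing Proofs}

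We know of two proofs of the midpoint criterion, and each treats the two directions separately. \citet{zfe} obtain the ``if'' direction from exchangeability. For the converse they derive $\varphi\psi'=\psi\varphi'$ in scalar notation, divide by both functions, and integrate to $\log\psi=\log\varphi+C$. This last step requires a continuous complex logarithm of each function. \citet{mgm} also use exchangeability, and prove the converse with moment generating functions. They assume that both laws have sub-exponential tails, so their result does not contain the original theorem. The all-times criterion of \citet{zf2st} needs neither assumption, but it concerns the probability flux along the whole path and does not decide the midpoint question.

Turning a regression condition into a differential equation for characteristic functions is a classical method \citep{klr}. A close instance is the matching condition of \citet{akyol} for $\E[X\mid X+X']$ to be linear. We keep this starting point, as \citet{zfe} do, and shorten what follows it. The use of a quotient to analyze a Wronskian is also classical, as is its failure across zeros \citep{peano}.

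\section{Zero-flow Criterion and the Ratio of Characteristic Functions}

\subsection{Zero-flow}

\begin{theorem}[Zero-flow Condition]
\label{thm.main}
Suppose that $\varphi$ has no zeros. Then $\bv_{1/2}=\bzero$ if and only if $p_X=p_{X'}$.
\end{theorem}

The proof is given in Section~\ref{app.main}. It consists of deriving the identity
\begin{equation}
\label{eq.ratio}
\varphi(\bw)^2\,\nabla\Big(\frac{\psi}{\varphi}\Big)(\bw)
= i\,\E\Big[\bv_{1/2}(X_{1/2})\,e^{2i\bw^\top X_{1/2}}\Big].
\end{equation}
The left side vanishes identically exactly when the two laws agree. The right side does so exactly when the velocity is zero.

Every step is an equivalence, so the exchangeability argument is not needed. No logarithm is taken, so there is no branch to construct. We never divide by $\psi$, so its zeros do not matter. For example, the theorem applies to a Gaussian source and \emph{any} integrable target, which neither earlier statement covers.

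\subsection{Zero-flow without the Non-vanishing Assumption}

If $\varphi$ has zeros, \eqref{eq.ratio} still holds away from them. This gives a criterion that is valid for all integrable laws.

\begin{theorem}[Exact Zero-flow Condition]
\label{thm.exact}
We have $\bv_{1/2}=\bzero$ if and only if $\psi/\varphi$ is constant on each connected component of $\Omega=\{\bw:\varphi(\bw)\neq0\}$.
\end{theorem}

The proof is given in Section~\ref{app.exact}. In particular, equal laws always have zero midpoint velocity. In the other direction, the constant is $1$ on the component containing the origin, but it may take other values elsewhere. This does happen.

\begin{proposition}[Failure for General Densities]
\label{prop.false}
For every $d\ge1$, there are distinct continuous densities $p_X$ and $p_{X'}$ with finite second moments such that $\bv_{1/2}(\bz)=\bzero$ for every $\bz\in\R^d$. For $d=1$, they can be chosen so that $\varphi$ and $\psi$ each have exactly two zeros.
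\end{proposition}

The examples are constructed in Section~\ref{app.examples}. Thus the assumption of Theorem~\ref{thm.main} cannot be dropped, nor even relaxed to allow finitely many zeros. \citet{zf2st} remark that the midpoint converse still requires a non-vanishing assumption. We are not aware of an earlier counterexample for this criterion.

\section{Application: Light-tailed Distributions}

Bounded data can have a characteristic function with zeros, as the uniform law shows. Theorem~\ref{thm.exact} handles such data as well.

\begin{corollary}[Light Tails]
\label{cor.tails}
Suppose that $\E\,e^{c\|X\|}<\infty$ for some $c>0$. Then $\bv_{1/2}=\bzero$ if and only if $p_X=p_{X'}$.
\end{corollary}

The proof is given in Section~\ref{app.tails}. This is Theorem 3.1 of \citet{mgm}, with the tail assumption on $X'$ reduced to integrability.

\section{Application: Conditional Independence}

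Let $(X,Y)$ be a pair of random vectors with $\E\|X\|<\infty$, and let $f$ be a measurable encoder. Fix regular conditional distributions $p_{X|Y=\xi}$ and $p_{X|f(Y)=\eta}$, and write $\bv_t(\cdot\,;\eta,\xi)$ for the velocity field from the first to the second under independent coupling. This is a version of the conditional field of \citet{zfe}. Indeed, if $(X',Y')$ is an independent copy of $(X,Y)$, then given $Y=\xi$ and $f(Y')=\eta$, the vectors $X$ and $X'$ are independent and have these two laws.

\begin{theorem}[Conditional Zero-flow Condition]
\label{thm.cond}
Suppose that for $p_Y$-almost every $\xi$, at least one of $p_{X|Y=\xi}$ and $p_{X|f(Y)=f(\xi)}$ has a characteristic function without zeros or a finite exponential moment. Then $\bv_{1/2}(\cdot\,;f(\xi),\xi)=\bzero$ for $p_Y$-almost every $\xi$ if and only if $X\indep Y\mid f(Y)$.
\end{theorem}

The proof is given in Section~\ref{app.cond}. This is Theorem 3.4 of \citet{zfe}, whose proof also relies on their Lemma B.1. The assumption holds for every encoder when $X$ is bounded. Section~\ref{app.examples} shows that it cannot simply be omitted.

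\section{Limitations}

Our proof shortens the Fourier argument of \citet{zfe}; it is not an unrelated method. Some Fourier analysis is to be expected, since the hypothesis is itself a condition on a characteristic function. All results concern the population field under independent coupling, and say nothing about the error of a trained network.

\section{Conclusion and Future Works}

Up to a factor, the Fourier transform of the midpoint velocity is the gradient of $\psi/\varphi$. This proves the zero-flow condition in one paragraph and shows how it can fail. A natural next question is which laws $p_X$ admit no other law with zero midpoint velocity. Theorem~\ref{thm.exact} reduces this to a uniqueness problem for positive definite functions.

\appendix

\section{Illustrative Examples of Zero-flow between Distinct Distributions}
\label{app.examples}

This section proves Proposition~\ref{prop.false}, and is not used in the other proofs. The constructions adapt the classical examples of distinct characteristic functions that agree on an interval \citep[Chapter XV]{feller}.

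Let $k(x)=C(\sin x/x)^4$, with $C$ chosen to make $k$ a density on $\R$. It has a finite second moment. The function $(\sin x/x)^4$ is the characteristic function of a sum of four independent uniform variables on $[-1,1]$. By Fourier inversion, the characteristic function $\kappa$ of $k$ is a positive multiple of the density of that sum. Hence $\kappa$ is positive on $(-4,4)$ and zero elsewhere.

\paragraph{An explicit pair.}
Take
\[
p_X(x)=k(x),\qquad p_{X'}(x)=k(x)(1+\cos 9x).
\]
Then $\varphi=\kappa$ and $\psi(w)=\kappa(w)+\frac12\kappa(w+9)+\frac12\kappa(w-9)$, so $\psi=\varphi$ on $\Omega=(-4,4)$. In particular, $\psi(0)=1$, and $p_{X'}$ is a density. Theorem~\ref{thm.exact} gives $\bv_{1/2}=\bzero$, although $p_X\ne p_{X'}$. For $d>1$, append $d-1$ independent standard Gaussian coordinates to each variable. The ratio $\psi/\varphi$ is still $1$ on $\Omega$.

\paragraph{A pair with two zeros.}
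Let $n$ be the standard Gaussian density, and put $r=k*n$. Then
\[
r(x)\ \ge\ n(2)\int_{x-2}^{x+2}k(y)\,\mathrm dy\ \ge\ \frac{C\,n(2)}{(|x|+2)^4}\int_0^\pi\sin^4y\,\mathrm dy .
\]
Define $\gamma(w)=\exp\big(-w^2-1/(w^2-16)\big)$ for $|w|>4$, and $\gamma(w)=0$ otherwise. This is a real, even Schwartz function. It is therefore the Fourier transform of a real Schwartz function $g$, and $\int g=\gamma(0)=0$. By the lower bound on $r$, for small $\varepsilon>0$ both $p_X=r+\varepsilon g$ and $p_{X'}=r-\varepsilon g$ are positive densities with finite second moments. Their characteristic functions are
\[
\kappa(w)e^{-w^2/2}\pm\varepsilon\gamma(w),
\]
which vanish only at $w=\pm4$. The ratio is $1$ for $|w|<4$ and $-1$ for $|w|>4$. So the laws differ, and Theorem~\ref{thm.exact} again gives $\bv_{1/2}=\bzero$.

\paragraph{Vanishing at every point.}
In both examples the densities are bounded, continuous and positive almost everywhere, and
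\[
\bv_{1/2}(\bz)=\frac{\int 2(\bz-\bx)\,p_X(\bx)\,p_{X'}(2\bz-\bx)\,\mathrm d\bx}{\int p_X(\bx)\,p_{X'}(2\bz-\bx)\,\mathrm d\bx}.
\]
Both integrals are continuous in $\bz$ by dominated convergence. The denominator is positive everywhere and proportional to the density of $X_{1/2}$. Hence the field, being almost surely zero, is zero at every $\bz$. This completes the proof of Proposition~\ref{prop.false}. \qed

\paragraph{The conditional case.}
Let $Y$ be uniform on $\{-1,1\}$, let $p_{X|Y=y}(x)=k(x)(1+y\cos9x)$, and let $f$ be constant. Then $p_{X|f(Y)}=k$. The calculation for the explicit pair gives zero midpoint velocity for both values of $y$, yet $X$ depends on $Y$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm.main}}
\label{app.main}

\begin{proof}
By independence,
\[
\varphi(\bw-\bh)\,\psi(\bw+\bh)=\E\,e^{\,i\bw^\top(X+X')+i\bh^\top(X'-X)}.
\]
Take the gradient in $\bh$ at $\bh=\bzero$ using (F1), and condition on $X_{1/2}=(X+X')/2$:
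\begin{equation}
\label{eq.key}
\varphi(\bw)\nabla\psi(\bw)-\psi(\bw)\nabla\varphi(\bw)
=i\,\E\Big[\bv_{1/2}(X_{1/2})\,e^{2i\bw^\top X_{1/2}}\Big].
\end{equation}
Since $\varphi$ has no zeros, the left side is $\varphi^2\nabla(\psi/\varphi)$. Using (F2) and $\varphi(\bzero)=\psi(\bzero)=1$, we conclude that
\[
\bv_{1/2}=\bzero\iff\nabla(\psi/\varphi)\equiv\bzero\iff\psi=\varphi\iff p_X=p_{X'}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm.exact}}
\label{app.exact}

\begin{proof}
The derivation of \eqref{eq.key} did not use the assumption on $\varphi$. Let $W$ denote its left side. By (F2), $\bv_{1/2}=\bzero$ if and only if $W\equiv\bzero$. Now $W$ is continuous, and it vanishes outside the closure of $\Omega$, where $\varphi$ is locally zero. So $W\equiv\bzero$ if and only if $W=\bzero$ on $\Omega$. On this open set $W=\varphi^2\nabla(\psi/\varphi)$, which vanishes throughout exactly when $\psi/\varphi$ is constant on each component.
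\end{proof}

\subsection{Proof of Corollary~\ref{cor.tails}}
\label{app.tails}

\begin{proof}
The ``if'' direction follows from Theorem~\ref{thm.exact}. Conversely, suppose that $\bv_{1/2}=\bzero$. Since $X=X_{1/2}-\frac12(X'-X)$, we have $X_{1/2}=\E[X\mid X_{1/2}]$. Jensen's inequality gives $\E\,e^{c\|X_{1/2}\|}\le\E\,e^{c\|X\|}$. As $X'=2X_{1/2}-X$, convexity then gives
\[
\E\,e^{c\|X'\|/3}\le\tfrac23\,\E\,e^{c\|X_{1/2}\|}+\tfrac13\,\E\,e^{c\|X\|}<\infty .
\]
Thus both laws have a finite exponential moment. For each $\bw$, the functions $s\mapsto\varphi(s\bw)$ and $s\mapsto\psi(s\bw)$ therefore extend holomorphically to a strip around the real axis. By Theorem~\ref{thm.exact} they agree for small real $s$, and by the identity theorem they agree at $s=1$. Hence $\psi=\varphi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.cond}}
\label{app.cond}

\begin{proof}
For $p_Y$-almost every $\xi$, both $p_{X|Y=\xi}$ and $p_{X|f(Y)=f(\xi)}$ have finite first moments, and one of them satisfies the assumption of Theorem~\ref{thm.main} or Corollary~\ref{cor.tails}. For each such $\xi$, we have $\bv_{1/2}(\cdot\,;f(\xi),\xi)=\bzero$ if and only if the two laws are equal. Since $f(Y)$ is a function of $Y$, their equality for almost every $\xi$ is the statement $X\indep Y\mid f(Y)$.
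\end{proof}

\end{document}
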